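\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\par\nopagebreak\smallskip\noindent}

\title{A short proof of the BSDE description of robust control\\
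with a quadratically coercive time consistent penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faidi, Matoussi and Mnif studied a robust control problem in a Brownian filtration, with a bounded
nonnegative discount rate, utilities having all exponential moments, and a nonnegative, lower
semicontinuous, convex penalty rate that vanishes at the origin and grows at least quadratically.
Their main theorem states that the value process is the unique solution with all exponential moments
of a quadratic backward stochastic differential equation (BSDE), and that the optimal model is
equivalent to the reference probability. We give a short self-contained proof. The BSDE is solved
by maximizing the initial value over a closed convex subset of a Hilbert space: an explicit
perturbation shows that a maximizer meets the terminal condition exactly. A verification argument
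gives the rest. We use neither dynamic programming nor any existence, comparison or stability theorem
for BSDEs, and the penalty rate need not be convex.
\end{abstract}

\noindent\textbf{Key words:} model uncertainty, time consistent penalty, quadratic BSDE,
unbounded terminal condition, Perron's method.

\medskip
\noindent\textbf{MSC Classification (2020):} 93E20, 60H10, 91B16.

\section{Introduction}

An agent who does not fully trust a probability $P$ may evaluate a payoff under many other models
$Q$, add to each evaluation a penalty for departing from $P$, and keep the worst result. Repeating
this at every date produces a value process. A backward equation for that process turns the robust
criterion into a recursive utility, which can then be optimized over consumption and investment.
This note is about the derivation of the backward equation.

\paragraph{Literature review.}
For the entropic penalty, the link with recursive utility was established by Skiadas \cite{Sk}, and
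Bordigoni, Matoussi and Schweizer \cite{BMS} treated the problem by stochastic control. Faidi,
Matoussi and Mnif \cite{FMM} replaced the entropy by the integral of a convex function $h$ of the
Girsanov kernel. They obtain an optimal model from Koml\'os' theorem, derive the BSDE from the
martingale optimality principle, and rely on \cite{BMS} and \cite{BH08} for integrability and
uniqueness. Kaaka\"i, Matoussi and Tamtalini \cite{KMT} extended this scheme to models with jumps.
For bounded payoffs, see Delbaen, Hu and Bao \cite{DHB} and Laeven and Stadje \cite{LS}.

One can also start from the equation. Quadratic BSDEs were solved by Kobylanski \cite{Ko} for bounded
terminal values and by Briand and Hu \cite{BH06,BH08} for unbounded ones. Delbaen, Hu and Richou
\cite{DHR} showed by verification that, for a convex generator, a solution with enough exponential
moments is the value of a control problem. This is the shortest earlier route to the theorem of
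\cite{FMM} that we know. Most of its work lies in the existence theorem, which goes through
Lipschitz approximation, comparison, monotone stability and localization.

\paragraph{Main contributions.}
We give a new proof of the main theorem of \cite[Section 3.2]{FMM}, together with the existence of an
optimal model \cite[Section 3.1]{FMM}. The filtration is Brownian, the discount rate is bounded and
nonnegative, the utilities have all exponential moments, and $h\ge0$ is lower semicontinuous,
vanishes at $0$ and grows at least quadratically. These are the assumptions of \cite{FMM}, less the
convexity of $h$. The separate results of \cite{FMM} on $f$-divergence penalties are not considered.

The new part is a direct construction of the solution. After discounting, the problem is to find a
number $x$ and a process $\zeta$ such that
\[
x+\int_0^T g_t(\zeta_t)\,dt-\int_0^T\zeta_t\,dW_t=\xi ,
\]
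where $g$ is convex, nonnegative and of at most quadratic growth. Replace ``$=$'' by ``$\le$''. The
pairs $(x,\zeta)$ then form a closed convex set in a Hilbert space, and we take one with the largest
$x$. If the inequality were strict with positive probability, we could increase $x$ by adding a
multiple of the square of a discounted conditional expectation. Hence equality holds.

This is the pattern of Perron's method. The construction of extremal supersolutions of convex BSDEs
by pasting and convex compactness is due to Drapeau, Heyne and Kupper \cite{DHK}. What we add is the
perturbation \eqref{rho}--\eqref{convex}, which shows in a few lines that the extremal element is a
solution; we have not found it in the literature. The verification argument that follows is adapted
from \cite{DHR}.

Section \ref{sec:bsde} contains the construction. Section \ref{sec:control} proves the theorem and
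compares the proof with earlier ones. Two classical lemmas are proved in the Appendix.

\section{Class of convex quadratic generators}\label{sec:bsde}

\subsection{The setting}

Throughout, $T\in(0,\infty)$, $W$ is a $d$-dimensional Brownian motion on $(\Omega,\Fc_T,P)$, and
$(\Fc_t)_{0\le t\le T}$ is its augmented filtration. Processes are progressively measurable,
martingales are taken continuous, stopping times have values in $[0,T]$, and $\E=\E_P$.

\begin{Definition}
$L^{\exp}$ is the vector space of random variables $\xi$ with $\E[e^{\gamma|\xi|}]<\infty$ for every
$\gamma>0$. A process $X$ is in $D_0^{\exp}$ if $\esssup_t|X_t|\in L^{\exp}$, and in $D_1^{\exp}$ if
$\int_0^T|X_t|\,dt\in L^{\exp}$. For $p\ge1$, $\Hc^p_d$ is the space of $\R^d$-valued processes with
\[
\|\zeta\|_{\Hc^p_d}:=\Big\|\Big(\int_0^T|\zeta_t|^2dt\Big)^{1/2}\Big\|_{L^p}<\infty .
\]
In a solution of a BSDE, the first component is required to be continuous, and the second to be
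square integrable in time, $P$-a.s.
\end{Definition}

We need one classical estimate on submartingales. Its short proof is recalled in the Appendix.

\begin{Lemma}\label{energy}
Let $X=X_0+A-\int_0^\cdot\zeta\,dW$, where $A$ is continuous, adapted and nondecreasing with
$A_0=0$, and $\int_0^T|\zeta_t|^2dt<\infty$ a.s. If $\sup_t|X_t|\le R$ with $R\in L^p$, $p\ge2$, then
$\|\zeta\|_{\Hc^p_d}\le C_p\|R\|_{L^p}$, where $C_p$ depends only on $p$.
\end{Lemma}

\subsection{Existence of a solution}

\begin{Proposition}\label{existence}
Let $\xi\in L^{\exp}$. Let $g_t(\omega,z)$ be progressively measurable in $(t,\omega)$ and convex in
$z\in\R^d$, and assume that for some constant $a>0$,
\begin{equation}\label{growth}
0\le g_t(z)\le a(1+|z|^2).
\end{equation}
Then the equation
\begin{equation}\label{reduced}
dX_t=g_t(\zeta_t)\,dt-\zeta_t\,dW_t,\qquad X_T=\xi,
\end{equation}
has a solution with $X\in D_0^{\exp}$ and $\zeta\in\Hc^p_d$ for every $p\ge1$.
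\end{Proposition}

\begin{proof}
For $(x,\zeta)$ in the Hilbert space $\R\times\Hc^2_d$, set
\[
X^{x,\zeta}_t:=x+\int_0^tg_s(\zeta_s)\,ds-\int_0^t\zeta_s\,dW_s,
\qquad
\Cc:=\{(x,\zeta):X^{x,\zeta}_T\le\xi\ \text{a.s.}\}.
\]
The set $\Cc$ is convex because $g$ is. It is closed: from a convergent sequence, extract a
subsequence along which the integrands converge $dt\otimes dP$-a.e.\ and the stochastic integrals
converge a.s., and apply Fatou's lemma to the time integral. Hence $\Cc$ is weakly closed. Since
$g\ge0$, each $X^{x,\zeta}$ is a submartingale, so that
\begin{equation}\label{upper}
X^{x,\zeta}_t\le N_t:=\E[\xi|\Fc_t]\qquad\text{for }(x,\zeta)\in\Cc .
\end{equation}

\step{First step: a lower barrier.}
Define
\[
B_t:=-\frac1{2a}\log\E[e^{-2a\xi}|\Fc_t]-a(T-t),
\qquad
R:=aT+\frac1{2a}\log\sup_t\E[e^{2a|\xi|}|\Fc_t].
\]
Doob's inequality gives $R\in L^{\exp}$, and Jensen's inequality gives $-R\le B\le N\le R$. By
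martingale representation and It\^o's formula, there is a process $b$ such that
\[
dB_t=a(1+|b_t|^2)\,dt-b_t\,dW_t,\qquad B_T=\xi .
\]
Lemma \ref{energy} shows that $b\in\Hc^2_d$. By \eqref{growth}, $X^{B_0,b}\le B$, so
$(B_0,b)\in\Cc$.

Let $(x,\zeta)\in\Cc$ with $x\ge B_0$. As $X^{x,\zeta}_T\le B_T$, the continuous processes
$X^{x,\zeta}$ and $B$ meet for the first time at some $\sigma\le T$. Let $(\hat X,\hat\zeta)$ be equal
to $(X^{x,\zeta},\zeta)$ on $[0,\sigma]$ and to $(B,b)$ on $(\sigma,T]$. By \eqref{upper} and
\eqref{growth},
\begin{equation}\label{switch}
B\le\hat X\le N,\qquad \hat X_T=\xi,\qquad
\hat X-X^{x,\hat\zeta}\ \text{is nondecreasing and starts at }0 .
\end{equation}
Thus $(x,\hat\zeta)\in\Cc$, and Lemma \ref{energy} applied to $\hat X$ yields
\begin{equation}\label{bound}
\|\hat\zeta\|_{\Hc^p_d}\le C_p\|R\|_{L^p},\qquad p\ge2 .
\end{equation}

\step{Second step: the largest initial value is attained.}
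The number $x^*:=\sup\{x:(x,\zeta)\in\Cc\}$ lies in $[B_0,N_0]$. Choose $(x_n,\zeta^n)\in\Cc$ with
$B_0\le x_n\to x^*$. By \eqref{bound}, the sequence $(x_n,\hat\zeta^n)$ of $\Cc$ is bounded. A weak
limit point is an element of $\Cc$ with first component $x^*$.

\step{Third step: every maximizer meets the terminal condition.}
Let $(x^*,\zeta)\in\Cc$ and $D:=\xi-X_T^{x^*,\zeta}\ge0$. Set
\begin{equation}\label{rho}
\Lambda_t:=\exp\Big(-8a^2\int_0^t(1+|\zeta_s|^2)\,ds\Big),
\qquad
\rho_t:=\frac1{\Lambda_t}\,\E\big[\Lambda_T\min(1,\sqrt{8aD}\,)\,\big|\,\Fc_t\big].
\end{equation}
Since $\Lambda$ is positive and decreasing, $0\le\rho\le1$. By martingale representation,
$d\rho_t=8a^2(1+|\zeta_t|^2)\rho_t\,dt-4a\,v_t\,dW_t$ for some process $v$. It\^o's formula gives
\begin{equation}\label{square}
d\Big(\frac{\rho_t^2}{8a}\Big)=2a\big(\rho_t^2(1+|\zeta_t|^2)+|v_t|^2\big)\,dt-\rho_tv_t\,dW_t ,
\end{equation}
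and $\rho v\in\Hc^2_d$ by Lemma \ref{energy}. Where $\rho>0$, write
$\zeta+\rho v=(1-\rho^2)\zeta+\rho^2(\zeta+v/\rho)$. Convexity and \eqref{growth} give
$g(\zeta+\rho v)\le g(\zeta)+a(\rho^2+|\rho\zeta+v|^2)$, and therefore
\begin{equation}\label{convex}
g_t(\zeta_t+\rho_tv_t)\le g_t(\zeta_t)+2a\big(\rho_t^2(1+|\zeta_t|^2)+|v_t|^2\big).
\end{equation}
This also holds where $\rho=0$. Put $x':=x^*+\rho_0^2/(8a)$. By \eqref{square} and \eqref{convex},
\[
X_T^{x',\,\zeta+\rho v}\le X_T^{x^*,\zeta}+\frac{\rho_T^2}{8a}\le X_T^{x^*,\zeta}+D=\xi .
\]
So $(x',\zeta+\rho v)\in\Cc$, and the definition of $x^*$ forces $\rho_0=0$. As $\Lambda_T>0$, this
means that $D=0$ a.s.

\step{Fourth step: conclusion.}
Take $(x^*,\zeta)\in\Cc$. The pair $(x^*,\hat\zeta)$ is also in $\Cc$, so
$X_T^{x^*,\hat\zeta}=\xi=\hat X_T$ by the third step. The nondecreasing process in \eqref{switch}
therefore vanishes. Hence $(\hat X,\hat\zeta)$ solves \eqref{reduced}, and it satisfies
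$|\hat X|\le R$ and \eqref{bound}.
\end{proof}

\section{Class of time consistent penalties}\label{sec:control}

\subsection{The setting}

Let $Q\ll P$ be a probability. Its density process $L$ is a continuous nonnegative martingale,
absorbed at $0$. By martingale representation there is a process $\eta$, unique $dt\otimes dP$-a.e.\
and called the \emph{kernel} of $Q$, such that
\begin{equation}\label{kernel}
dL_t=L_t\eta_t\,dW_t,\qquad L_0=1,\qquad \eta=0\ \text{on }\{L=0\}.
\end{equation}
Under $Q$, the process $L$ stays positive, $\int_0^T|\eta_t|^2dt$ is finite, and
$W^Q:=W-\int_0^\cdot\eta_t\,dt$ is a Brownian motion by Girsanov's theorem.

Fix constants $\alpha,\bar\alpha\ge0$ and $\beta>0$. The discount rate $\delta$, the utility rate
$U$, the terminal utility $\bar U_T$ and the penalty rate $h$ satisfy:
\begin{enumerate}
\item[\textbf{(A1)}] The process $\delta$ is nonnegative and bounded.
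\item[\textbf{(A2)}] $U\in D_1^{\exp}$ and $\bar U_T\in L^{\exp}$.
\item[\textbf{(H)}] $h:\R^d\to[0,+\infty]$ is lower semicontinuous, $h(0)=0$, and
$h(q)\ge\kappa_1|q|^2-\kappa_2$ for some $\kappa_1,\kappa_2>0$.
\end{enumerate}
We write $h^*(z):=\sup_q(z\cdot q-h(q))$ and $S_t:=\exp(-\int_0^t\delta_s\,ds)$. The utility and the
penalty, both discounted to time $t$, are
\begin{align*}
\Uc_{t,T}&:=\alpha\int_t^T\frac{S_s}{S_t}U_s\,ds+\bar\alpha\frac{S_T}{S_t}\bar U_T,\\
\Rc_{t,T}(Q)&:=\int_t^T\delta_s\frac{S_s}{S_t}\Big(\int_t^sh(\eta_u)\,du\Big)ds
+\frac{S_T}{S_t}\int_t^Th(\eta_u)\,du=\int_t^T\frac{S_u}{S_t}h(\eta_u)\,du .
\end{align*}
The last equality is Tonelli's theorem.

\begin{Definition}
$\Qc$ is the set of probabilities $Q\ll P$ with $\E_Q[\int_0^Th(\eta_t)\,dt]<\infty$, and $\Qc^e$ is
the subset of those equivalent to $P$. For $Q\in\Qc$ and a stopping time $\tau$, let
\[
\tilde V(\tau,Q):=\E_Q[\,\Uc_{\tau,T}+\beta\Rc_{\tau,T}(Q)\,|\,\Fc_\tau],
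\qquad \Gamma(Q):=\tilde V(0,Q).
\]
A minimizer of $\Gamma$ over $\Qc$ is called an \emph{optimal model}. For $Q\in\Qc^e$, the
\emph{value} at time $\tau$ is
\[
V(\tau,Q):=\essinf\{\tilde V(\tau,Q'):Q'\in\Qc,\ Q'=Q\text{ on }\Fc_\tau\}.
\]
\end{Definition}

Note that $P\in\Qc^e$. Lemma \ref{entropy} below shows that $\tilde V$ is well defined and finite.

\subsection{Preliminary estimates}

We assume \textbf{(A1)}, \textbf{(A2)} and \textbf{(H)} from now on. Introduce the discounted penalty
rate and its conjugate,
\[
k_t(q):=\beta S_th(q),\qquad
g_t(z):=\sup_q\big(z\cdot q-k_t(q)\big)=\beta S_t\,h^*\Big(\frac z{\beta S_t}\Big).
\]
The function $g_t$ is convex, as a supremum of affine functions. With
$a:=\max\{\beta\kappa_2,\,e^{\|\delta\|_\infty T}/(4\beta\kappa_1)\}$ we have
\begin{equation}\label{coercive}
k_t(0)=0,\qquad k_t(q)\ge\frac{|q|^2}{4a}-a ,
\end{equation}
so $g$ satisfies \eqref{growth}. If $q$ attains the supremum defining $g_t(z)$, then $g_t(z)\ge0$
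gives $k_t(q)\le z\cdot q\le 2a|z|^2+|q|^2/(8a)$. In view of \eqref{coercive},
\begin{equation}\label{argmax}
g_t(z)=z\cdot q-k_t(q)\quad\Longrightarrow\quad
|q|^2\le8a^2(1+2|z|^2)\ \text{ and }\ k_t(q)\le a(1+4|z|^2).
\end{equation}
Such a $q$ can be chosen measurably, as is checked in the Appendix.

\begin{Lemma}\label{selection}
There is a Borel map $\varphi:\R^d\to\R^d$ with $h^*(z)=z\cdot\varphi(z)-h(\varphi(z))$ for all $z$.
\end{Lemma}

The next lemma is the usual entropy estimate, used in similar forms in \cite{BMS,DHR,FMM}.

\begin{Lemma}\label{entropy}
For every $\Xi\in L^{\exp}$ there is a constant $C_\Xi$ such that, for all $Q\in\Qc$,
\[
\E_Q[|\Xi|]\le\frac12\,\E_Q\Big[\int_0^Tk_t(\eta_t)\,dt\Big]+C_\Xi<\infty .
\]
\end{Lemma}

\begin{proof}
By \textbf{(H)}, $\E_Q[\int_0^T|\eta_t|^2dt]<\infty$. Since
$\log L_T=\int_0^T\eta_t\,dW^Q_t+\frac12\int_0^T|\eta_t|^2dt$ $Q$-a.s., \eqref{coercive} gives
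\[
\E[L_T\log L_T]=\frac12\,\E_Q\Big[\int_0^T|\eta_t|^2dt\Big]
\le2a\,\E_Q\Big[\int_0^Tk_t(\eta_t)\,dt\Big]+2a^2T .
\]
Take expectations in Young's inequality $4a|\Xi|L_T\le e^{4a|\Xi|}+L_T\log L_T$ and divide by $4a$.
\end{proof}

\subsection{BSDE description of the value process and optimal models}

\begin{Theorem}\label{main}
Assume \textbf{(A1)}, \textbf{(A2)} and \textbf{(H)}.
\begin{enumerate}
\item The BSDE
\begin{equation}\label{bsde}
dY_t=\Big(\delta_tY_t-\alpha U_t+\beta h^*\Big(\frac{Z_t}\beta\Big)\Big)dt-Z_t\,dW_t,
\qquad Y_T=\bar\alpha\bar U_T,
\end{equation}
has exactly one solution with $Y\in D_0^{\exp}$. It satisfies $Z\in\Hc^p_d$ for every $p\ge1$.
\item $Y$ is the value process: $V(\tau,Q)=Y_\tau$ a.s.\ for every stopping time $\tau$ and every
$Q\in\Qc^e$.
\item An optimal model exists, and every optimal model is equivalent to $P$.
\end{enumerate}
\end{Theorem}

\begin{proof}
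Let $\xi:=\Uc_{0,T}$, which is in $L^{\exp}$.

\step{First step: existence of a solution.}
By the product rule, the change of variables
\begin{equation}\label{change}
X_t=S_tY_t+\alpha\int_0^tS_sU_s\,ds,\qquad\zeta_t=S_tZ_t
\end{equation}
is a bijection between the solutions of \eqref{bsde} and those of \eqref{reduced}. It preserves
$D_0^{\exp}$ and $\Hc^p_d$ in both directions, since $S$ and $1/S$ are bounded and
$U\in D_1^{\exp}$. Proposition \ref{existence} thus gives a solution of \eqref{bsde} with the stated
integrability.

In the remaining steps $(Y,Z)$ is \emph{any} solution with $Y\in D_0^{\exp}$, the pair $(X,\zeta)$ is
given by \eqref{change}, and $\Xi:=\sup_t|X_t|\in L^{\exp}$.

\step{Second step: the excess cost of a model.}
Set $\Delta_t(q):=g_t(\zeta_t)+k_t(q)-\zeta_t\cdot q\ge0$. Under any $Q\in\Qc$, with kernel $\eta$,
\[
dX_t+k_t(\eta_t)\,dt=\Delta_t(\eta_t)\,dt-\zeta_t\,dW^Q_t .
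\]
Hence, for stopping times $\tau\le\sigma$, we have $Q$-a.s.
\begin{equation}\label{identity}
\E_Q\Big[X_\sigma-X_\tau+\int_\tau^\sigma k_t(\eta_t)\,dt\,\Big|\,\Fc_\tau\Big]
=\E_Q\Big[\int_\tau^\sigma\Delta_t(\eta_t)\,dt\,\Big|\,\Fc_\tau\Big].
\end{equation}
To see this, localize the stochastic integral, and pass to the limit by monotone convergence on the
right and by dominated convergence on the left. The bound $2\Xi+\int_0^Tk_t(\eta_t)\,dt$ is
$Q$-integrable by Lemma \ref{entropy}. For $\sigma=T$, by \eqref{change}, the identity reads
\begin{equation}\label{excess}
\tilde V(\tau,Q)=Y_\tau+\frac1{S_\tau}\,
\E_Q\Big[\int_\tau^T\Delta_t(\eta_t)\,dt\,\Big|\,\Fc_\tau\Big].
\end{equation}
In particular $\Gamma\ge Y_0$ on $\Qc$, and $V(\tau,Q)\ge Y_\tau$ for $Q\in\Qc^e$.

\step{Third step: a model without excess cost.}
Let $\eta^*:=\varphi(Z/\beta)$, so that $\Delta(\eta^*)=0$. By \eqref{argmax}, $|\eta^*|^2$ and
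$k(\eta^*)$ are integrable in time, $P$-a.s. Fix a stopping time $\tau$ and $Q\in\Qc^e$ with kernel
$\eta$. Writing $\Ec$ for the stochastic exponential, define
\[
\eta':=\eta\ind_{[0,\tau]}+\eta^*\ind_{(\tau,T]},\qquad
L':=\Ec\Big(\int_0^\cdot\eta'\,dW\Big),\qquad
K_t:=\int_0^tk_s(\eta'_s)\,ds,
\]
and $\sigma_n:=\inf\{t\ge\tau:K_t-K_\tau\ge n\}\wedge T$.

By \eqref{coercive}, $\int_\tau^{\sigma_n}|\eta'_t|^2dt$ is bounded. Novikov's criterion then shows
that $Q_n:=L'_{\sigma_n}\cdot P$ is a probability equal to $Q$ on $\Fc_\tau$. Its kernel is
$\eta'\ind_{[0,\sigma_n]}$, and $K_{\sigma_n}\le K_\tau+n$, so $Q_n\in\Qc$. Apply \eqref{identity} to
$Q_n$ between $\tau$ and $\sigma_n$, and then Lemma \ref{entropy}:
\[
\E_{Q_n}[K_{\sigma_n}]=\E_Q[X_\tau+K_\tau]-\E_{Q_n}[X_{\sigma_n}]
\le\E_Q[X_\tau+K_\tau]+\tfrac12\,\E_{Q_n}[K_{\sigma_n}]+C_\Xi .
\]
All terms are finite, so $\E_{Q_n}[K_{\sigma_n}]\le C$ with $C$ independent of $n$. Markov's
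inequality gives $Q_n(\sigma_n<T)\le C/n$. Consequently
\[
1-\frac Cn\le\E[L'_T\ind_{\{\sigma_n=T\}}]\le1,\qquad \E[L'_TK_T\ind_{\{\sigma_n=T\}}]\le C .
\]
As $K_T<\infty$ $P$-a.s., the events $\{\sigma_n=T\}$ increase to a set of full $P$-measure. Thus
$\E[L'_T]=1$ and $\E[L'_TK_T]\le C$. It follows that $L'$ is a martingale, and that
$Q':=L'_T\cdot P$ belongs to $\Qc^e$ and equals $Q$ on $\Fc_\tau$.

By \eqref{excess}, $\tilde V(\tau,Q')=Y_\tau$, which proves assertion 2. For $\tau=0$ and $Q=P$, the
model $Q'$ is optimal. Since the solution was arbitrary, $Y$ is unique in $D_0^{\exp}$. So is $Z$,
which is determined by the martingale part of $Y$.

\step{Fourth step: optimal models are equivalent to $P$.}
Let $Q\in\Qc$ be optimal, with density process $L$ and kernel $\eta$. Then $\Gamma(Q)=Y_0$, and
\eqref{excess} gives $\Delta(\eta)=0$ $dt\otimes dQ$-a.e., that is, $dt\otimes dP$-a.e.\ on
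$\{L>0\}$. On this set $|\eta|^2\le8a^2(1+2|\zeta|^2)$ a.e.\ by \eqref{argmax}, and outside it
$\eta=0$. Hence $\int_0^T|\eta_t|^2dt<\infty$ $P$-a.s., and the linear equation \eqref{kernel} yields
$L_T=\Ec(\int_0^\cdot\eta\,dW)_T>0$ $P$-a.s.
\end{proof}

\begin{Remark}
By \eqref{excess}, $Q\in\Qc$ is optimal if and only if $\eta_t$ maximizes
$q\mapsto Z_t\cdot q-\beta h(q)$, $dt\otimes dQ$-a.e. There may be many optimal models, even for
convex $h$. If $U$ and $\bar U_T$ vanish, and $h$ is $0$ on the closed unit ball and $+\infty$
elsewhere, then all elements of $\Qc$ are optimal.
\end{Remark}

\subsection{Comparison with earlier proofs}

The proof above uses standard stochastic calculus, weak compactness in a Hilbert space and one
measurable selection in $\R^d$.

In \cite{FMM}, the optimal model comes first, from the convexity and lower semicontinuity of
$\Gamma$ and Koml\'os' theorem. The martingale optimality principle then provides a regular version
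of the value process and its semimartingale decomposition, whose drift has to be identified. The
exponential moments come from the entropic case \cite{BMS}, and uniqueness from \cite{BH08}. None of
these steps is needed here. In particular we never take convex combinations of models, which is why
$h$ need not be convex.

In the route through \cite{BH06,BH08,DHR}, one solves a sequence of approximating BSDEs, orders the
solutions by comparison, localizes, and proves \emph{strong} convergence of the integrands by the
monotone stability theorem of \cite{Ko}; see also \cite{BEK}. Proposition \ref{existence} replaces
this whole chain. A weak limit suffices, because only an inequality has to pass to the limit, and the
third step restores equality. Two of our ingredients do come from these works. The barrier $B$ is the
exponential a priori bound of \cite{BH06}. The convex splitting behind \eqref{convex} is a variant of
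the $\theta$-difference device that \cite{BH08} uses for uniqueness, with the process $1-\rho^2$ in
place of a constant $\theta$. The second and third steps of Theorem \ref{main} follow
\cite[Section 3]{DHR}, with Markov's inequality instead of a uniform integrability criterion. Those
papers cover more general generators than ours, so the well-posedness of \eqref{bsde} is not a new
result.

The constructions of Tevzadze \cite{Te} and of Briand and Elie \cite{BE} avoid monotone stability.
They concern bounded terminal values, and use BMO martingales together with a fixed point argument
and Malliavin calculus, respectively. Finally, the minimal supersolutions of \cite{DHK} are
constructed without any upper growth bound on the generator. Drapeau, Kupper, Rosazza Gianin and
Tangpi \cite{DKRT} use convex duality to give conditions under which they are solutions. Under
\eqref{growth}, the perturbation \eqref{rho} settles the corresponding question for our maximizer
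without any change of measure.

\section{Appendix}

\subsection{Proof of Lemma \ref{energy}}

This is the classical argument of Garsia and Neveu; see \cite[Chapter VI]{DM}. By stopping and
monotone convergence we may assume that $A_T$ and $\int_0^T|\zeta_t|^2dt$ are bounded. Integration by
parts gives
\[
\E[A_T^p]=p\,\E\Big[\int_0^TA_t^{p-1}\,dX_t\Big]
=p\,\E\Big[\int_0^T(X_T-X_t)\,d(A_t^{p-1})\Big]\le2p\,\E[RA_T^{p-1}].
\]
By H\"older's inequality, $\|A_T\|_{L^p}\le2p\|R\|_{L^p}$. Hence
$\|\int_0^T\zeta\,dW\|_{L^p}\le(2p+2)\|R\|_{L^p}$, and the inequalities of Doob and of
Burkholder--Davis--Gundy give the result. \qed

\subsection{Proof of Lemma \ref{selection}}

Let $\Phi(z):=\{q:z\cdot q-h(q)\ge h^*(z)\}$. This set is nonempty, because
$q\mapsto z\cdot q-h(q)$ is upper semicontinuous and tends to $-\infty$ at infinity. The function
$h^*$ is finite and convex, hence continuous, so $\Phi$ has a closed graph. The set
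$\{z:\Phi(z)\cap O\ne\emptyset\}$ is therefore closed for compact $O$, and Borel for open $O$. By the
theorem of Kuratowski and Ryll-Nardzewski \cite{KRN}, a map into the nonempty closed subsets of
$\R^d$ with this last property has a Borel selector. \qed

\end{document}
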